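# Sampling 1-2-Edge Covers and Almost Regular Factors by Single-Edge Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $[k,k+1]$-factor of a graph is a set of edges that meets every vertex $k$ or $k+1$ times. For $k=1$ these are the 1-2-edge covers. We show that on every simple $d$-regular graph with $m$ edges, and for all $1\le k\le d-2$, the Glauber dynamics on $[k,k+1]$-factors has relaxation time between $m$ and $d^{O(1)}m$. We also determine how much irregularity the chain tolerates. For fixed $1\le k<\delta\le\Delta$, it mixes in polynomial time on all simple graphs with degrees in $[\delta,\Delta]$ if and only if $k\Delta<(k+1)\delta$. The proof uses loop-erased random walks to cut long alternating trails.

## 1 Introduction

A 1-2-edge cover of a graph is a set of edges that covers every vertex once or twice. Bezáková and Rummler [2] proved that the Glauber dynamics, which adds or removes one edge at a time, mixes rapidly on the ordinary edge covers of graphs with degrees at most three. They singled out 1-2-edge covers as relatives of perfect matchings, and announced without details an extension to them for certain classes of graphs. We ask which degree conditions make single-edge updates sufficient for sampling 1-2-edge covers, and how fast the chain then is. We treat the more general $[k,k+1]$-factors, which exist in every $d$-regular graph with $d>k$ by a theorem of Tutte [19].

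Degree bounds from one side are well understood. On bounded-degree graphs, Chen, Liu, and Vigoda [6] proved $O(n\log n)$ mixing for edge covers, and Chen and Gu [5] did so for $b$-matchings and $b$-edge covers. Bounds for $b$-matchings that do not depend on the maximum degree appear in [4,17]. In all these problems the state space is closed under deleting edges or under adding them.

Less is known for bounds from both sides. Amanatidis and Kleer [1] and Erdős, Mezei, and Miklós [8] sample subgraphs of the complete graph with degrees in given intervals, using a chain that also has two-edge and four-edge moves. On the hexagonal lattice, 1-2-edge covers form the 1-2 model of statistical physics [9], for which Li proposed Markov chains and bounded mixing times on boxes [13,14]. The recent approximation scheme for perfect matchings in general graphs [18,15] counts $[k,k+1]$-factors through standard gadgets, but it says nothing about the Glauber dynamics. We know of no earlier polynomial bound for this chain, even for 1-2-edge covers of general 3-regular graphs.

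To see the difficulty, take a 1-2-edge cover with an alternating cycle whose vertices are covered alternately once and twice. No edge of the cycle can be flipped. If all other edges are fixed, exactly two covers remain, and they differ on the whole cycle. The spectral independence arguments of [4,5,6], which need bounds under all such conditionings, therefore do not apply. Nor can a canonical path between the two covers stay inside their symmetric difference.

We start from known ideas. We decompose the symmetric difference of two factors into trails by random pairings, as in [7,2,16,8], and bound the variance of a function by its squared changes along single trails. For perfect matchings this inequality is the first step in [15, Eq. (2.2)], which simplifies [18]. For short trails we use an encoding in the style of Jerrum and Sinclair [10].

The new ingredient is a random *escape trail*, which changes the degree of a chosen vertex and can be undone in few ways. It offers many places to cut a long trail, while each resulting piece has only two ends at which a cut could have been made. Long trails therefore carry at most half of the total, and can be discarded. Escape trails also let us count encodings without losing factors of $n$.

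Our main results are the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be a simple $d$-regular graph with $m$ edges, and let $1\le k\le d-2$. The Glauber dynamics on the $[k,k+1]$-factors of $G$ is ergodic, with uniform stationary distribution. Its relaxation time and mixing time satisfy*
$$m\le t_{\rm rel}\le d^{C}m,\qquad \tau(\varepsilon)=O\big(d^{C}m\,(m+\log\varepsilon^{-1})\big).$$

Thus the chain mixes in polynomial time for every degree. For fixed $d$ and $n$ vertices, the relaxation time has the optimal order $\Theta(n)$ and the mixing time is $O(n^2)$. We do not claim that the latter bound is tight, and we have not optimized $C$. The omitted values $k=0$ and $k=d-1$ give matchings and their complements.

**Theorem 2.** *Fix integers $1\le k<\delta\le\Delta$, and consider simple graphs with all degrees in $[\delta,\Delta]$.*

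*(a) If $k\Delta<(k+1)\delta$, then every such graph has a $[k,k+1]$-factor, and the Glauber dynamics mixes in time $n^{O(1)}(1+\log\varepsilon^{-1})$. The exponent depends on $k,\delta,\Delta$.*

*(b) If $k\Delta\ge(k+1)\delta$, then some such graph has at least two $[k,k+1]$-factors, and the chain cannot leave any of them.*

For 1-2-edge covers the condition is $\Delta<2\delta$.

## 2 Preliminaries

**Problem definition.** Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, and degrees at most $d$. A **factor** is a set $X\subseteq E$ with $\deg_X(v)\in\{k,k+1\}$ for all $v$. We want to sample uniformly from the set $\Omega$ of factors.

To **flip** a set $F$ of edges is to pass from $X$ to the symmetric difference $X\oplus F$. A **trail** is a walk without repeated edges. It is **alternating** for $X$ if exactly one of any two consecutive edges lies in $X$; for closed trails this is meant cyclically. We write $a\lesssim b$ if $a\le d^{c}b$ for an absolute constant $c$, and $(N)_h=N(N-1)\cdots(N-h+1)$.

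**Markov chain Monte Carlo.** The **relaxation time** $t_{\rm rel}$ of a lazy reversible chain is the inverse of its spectral gap. Equivalently, it is the largest ratio of the variance of a function to its Dirichlet form. It is finite exactly when the chain is irreducible. The **mixing time** $\tau(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of stationarity from the worst start. For a uniform stationary distribution,
$$\tau(\varepsilon)\le\big\lceil t_{\rm rel}\,(\ln|\Omega|+\ln\varepsilon^{-1})\big\rceil. \tag{1}$$
See [12, Chapters 12 and 13].

## 3 Results

Until Section 3.5 we assume that $G$ is $d$-regular and $1\le k\le d-2$.

### 3.1 A Markov Chain on Factors

From a state $X\in\Omega$, the Glauber dynamics moves as follows.

1. With probability $1/2$, stay at $X$.
2. Otherwise, pick $e\in E$ uniformly. Move to $X\oplus e$ if this is a factor, and stay at $X$ if it is not.

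The chain is symmetric, so the uniform distribution is stationary. For $f:\Omega\to\mathbb R$, write $\nabla_Ff(X)=f(X\oplus F)-f(X)$ and
$$\mathcal V=\sum_{X,X'\in\Omega}(f(X)-f(X'))^2,\qquad \mathcal D=\sum_{X\in\Omega}\ \sum_{e:\,X\oplus e\in\Omega}(\nabla_ef(X))^2 .$$
The variance of $f$ is $\mathcal V/(2|\Omega|^2)$, and its Dirichlet form is $\mathcal D/(4m|\Omega|)$. Hence
$$t_{\rm rel}=\sup_f\ \frac{2m\,\mathcal V}{|\Omega|\,\mathcal D}, \tag{2}$$
and our goal is to prove $\mathcal V\lesssim|\Omega|\mathcal D$.

**Free edges.** Let $Z\subseteq E$ be arbitrary. The **type** of a vertex $v$ is **low** if $\deg_Z(v)\le k$, and **high** otherwise. Its **defect** is the distance from $\deg_Z(v)$ to $\{k,k+1\}$. The defect of $Z$ is the sum of the vertex defects.

An edge $e\ni v$ is **free at $v$** if $v$ is low and $e\notin Z$, or if $v$ is high and $e\in Z$. Otherwise it is **blocked at $v$**. Of two consecutive edges of an alternating trail, exactly one is free at their common vertex.

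An edge that is free at both ends is **flippable**, and its ends are **exits**. For $Z\in\Omega$, the flippable edges are exactly the moves of the chain. An edge that is free at $u$ and blocked at $v$ is an **arc** $u\to v$. The ends of an arc have opposite types.

**Escape trails.** An **escape trail** of $Z$ is a trail $R=(v_0,e_1,v_1,\dots,e_t,v_t)$, with $|R|=t\ge1$, such that:

- $v_0,\dots,v_{t-2}$ are not exits;
- $e_i$ is an arc $v_{i-1}\to v_i$ for $i<t$;
- $e_t$ is flippable.

Such a trail is alternating, and it visits the exit $v_t$ only once. Flipping $R$ changes only the degrees of $v_0$ and $v_t$, raising a low degree by one and lowering a high degree by one. So no defect grows, and the defect of $v_0$ drops if it was positive. In particular, a factor remains a factor.

If $v_0$ is defective, or if $R$ does not return to $v_0$, then $v_1,\dots,v_{t-1}$ keep their types, and
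$$\text{in } Z\oplus R,\quad e_i\text{ is free and }e_{i+1}\text{ is blocked at }v_i\qquad(1\le i<t). \tag{3}$$
If $v_0$ is defective, it keeps its type too, and $e_1$ becomes blocked at $v_0$.

Put $\alpha=d-k$ and $\beta=k+1$. A low vertex of defect $j$ has $\alpha+j$ free edges and at most $\beta-1$ blocked edges. The same holds for high vertices with $\alpha$ and $\beta$ exchanged. Define
$$A=\sqrt{\alpha\beta},\qquad B=\sqrt{(\alpha-1)(\beta-1)},\qquad \rho=B/A,\qquad q=\exp(1/d)/A .$$
We have $\alpha,\beta\ge2$, $A^2-B^2=d$, and $A\le(d+1)/2$. Therefore
$$\frac12\le\rho\le\frac{d-1}{d+1}\le\exp(-2/d),\qquad qB\le\exp(-1/d). \tag{4}$$

**Lemma 1.** *Let $Z\subseteq E$ and $\emptyset\ne S\subseteq V$.*

*(a) For every vertex $v$ there is a random escape trail $R$ of $Z$ starting at $v$, with $\Pr[R=P]\lesssim q^{|P|}$ for all $P$. For every integer $T\ge0$, the probability that $v_i\in S$ for some $i>T$ is $\lesssim|S|\rho^T$.*

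*(b) There is a random escape trail $R$ of $Z$ with $v_0\in S$ and $v_1,\dots,v_{t-1}\notin S$, such that $\Pr[R=P]\lesssim q^{|P|}/|S|$ for all $P$. Any given vertex is an end of $R$ with probability $\lesssim1/|S|$.*

*(c) For every vertex $w$ we have $\sum_Rq^{|R|}\lesssim1$. Here $R$ ranges over the trails that start at $w$, do not return to $w$, and are escape trails of $Z\oplus R$.*

*Proof.* Consider the walk that follows a uniformly random outgoing arc until it is at an exit. At a non-exit every free edge is an outgoing arc, and types alternate along arcs. So a given directed walk with $s$ arcs is followed with probability at most $\sqrt d\,A^{-s}$, and at most $\sqrt d\,B^s$ such walks end at a given vertex. For even $s$, both factors $\sqrt d$ can be dropped. Writing $\Pr_v$ for the walk started at $v$, we get for every $u$
$$\sum_{v}\Pr\nolimits_v[\text{the walk is at }u\text{ after exactly }s\text{ steps}]\le d\rho^s, \tag{5}$$
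with the bound $\rho^s$ for even $s$. In particular, the walk stops almost surely.

Suppose that the walk has just used an arc $u\to u'$, with $u'$ low; the other case is symmetric. Since $G$ is simple, the next vertex equals any given vertex with probability at most $1/\alpha$. By (5), the walk is at $u$ another $2j$ steps later with probability at most $\rho^{2j}/\alpha$. It then uses $u\to u'$ with probability at most $1/\beta$. So the expected number of further uses of this arc is at most
$$\sum_{j\ge0}\frac{\rho^{2j}}{\alpha\beta}=\frac1{A^2-B^2}=\frac1d .$$

(a) Run the walk from $v$ and apply loop erasure [11] to its sequence of *arcs*: keep the first arc, skip to its last occurrence, keep the next arc, and so on. Append a fixed flippable edge at the exit that was reached. The result $R$ is an escape trail.

A walk that reduces to $e_1,\dots,e_{t-1}$ arises by inserting, after each $e_i$, a stretch that is empty or ends with another use of $e_i$. For each $i$, the probabilities of these stretches sum to at most $1+1/d$. Hence
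$$\Pr[R=P]\le\sqrt d\,\big((1+1/d)/A\big)^{|P|-1}\lesssim q^{|P|}.$$
If $v_i\in S$ for some $i>T$, then at some time $s\ge T$ the walk is in $S$ or at a neighbor of $S$. By (5) and (4), this has probability $\lesssim|S|\rho^T$.

(b) Choose $v\in S$ uniformly and take the trail from (a). Keep its part from the last of $v_0,\dots,v_{t-1}$ that lies in $S$. Summing over the discarded directed part, a given result $P$ has probability
$$\lesssim\frac1{|S|}\sum_{s\ge0}B^sq^{s+|P|}\lesssim\frac{q^{|P|}}{|S|}.$$
If $u$ is an end of the result, then the walk visited $u$ or a neighbor of $u$. By (5), this has probability $\lesssim1/|S|$.

(c) There are $d$ choices for $e_1$. By (3), each later edge $e_{i+1}$ is blocked at $v_i$ in $Z$, and the types of $v_1,\dots,v_{t-1}$ alternate. So there are $\lesssim B^t$ trails of length $t$, and (4) finishes the proof. $\square$

### 3.2 Trail Decomposition

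**Pairings.** Let $X,X'\in\Omega$. Call a vertex **odd** for $(X,X')$ if its degrees in $X$ and $X'$ differ, and **even** otherwise. At a vertex $v$, the edges of $X\oplus X'$ form two sides, those in $X$ and those in $X'$. If $v$ is odd, the sides differ in size by one. The larger side then consists of edges that are free at $v$ in $X$, and we add a dummy to the smaller side. Both sides now have size $N_v=\lceil\deg_{X\oplus X'}(v)/2\rceil$.

A **pairing** chooses a bijection between the two sides at every vertex. Following paired edges splits $X\oplus X'$ into trails, called **components**. A trail $\gamma\subseteq X\oplus X'$ is **admissible** for $(X,X')$ if it is a component of some pairing. There are two kinds:

- **closed** alternating trails;
- **open** alternating trails, whose ends are distinct odd vertices and whose end edges are free at those ends in $X$.

We identify a trail with its reversal, and a closed trail with its rotations.

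Let $h_v(\gamma)$ be the number of visits of $\gamma$ to $v$, where an end counts as a visit. For $\gamma$ to be a component, the pairing must contain $h_v(\gamma)$ prescribed pairs at each $v$. In a uniformly random pairing this has probability
$$\pi(\gamma\mid X,X')=\prod_v\frac1{(N_v)_{h_v(\gamma)}} . \tag{6}$$
Note that $\pi(\gamma\mid X,X')=\pi(\gamma\mid X\oplus\gamma,X'\oplus\gamma)$. We will also use
$$(N')_{h'}\le d\,(N)_h\qquad\text{if } h'\le h\le N\text{ and }h'\le N'\le\min(N+1,d). \tag{7}$$
Define
$$\mathcal E=\sum_{X,X'\in\Omega}\ \sum_{\gamma\text{ admissible}}\pi(\gamma\mid X,X')\,(\nabla_\gamma f(X))^2 .$$

**Lemma 2.** $\mathcal V\le\mathcal E$.

*Proof.* Give each triple $(X,X',\psi)$, where $\psi$ is a pairing, the weight $\prod_v1/N_v!$. Flipping any set of components in both $X$ and $X'$ gives two factors with the same pairing and the same weight. The triples thus fall into cubes $\{\pm1\}^r$, with one coordinate for each component. The point opposite to $(X,X',\psi)$ is $(X',X,\psi)$.

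For any function $g$ on a cube,
$$\sum_x(g(x)-g(-x))^2\le\sum_x\sum_i(g(x)-g(x^{i}))^2,$$
where $x^i$ is $x$ with coordinate $i$ negated. Indeed, a Fourier character of degree $j$ contributes in proportion to $j\bmod2$ on the left and to $j$ on the right. Apply this to $g=f(X)$, and sum over the cubes with their weights. $\square$

### 3.3 Removing Closed and Long Trails

Let $L=d^{c}$, where $c$ is a sufficiently large absolute constant. An open trail is **long** if it has more than $L$ distinct vertices, and **short** otherwise. Accordingly, write
$$\mathcal E=\mathcal E_{\rm closed}+\mathcal E_{\rm open},\qquad \mathcal E_{\rm open}=\mathcal E_{\rm long}+\mathcal E_{\rm short}.$$
The increment $\nabla_\gamma f(X)$ does not involve $X'$. We may therefore modify $X'$ to create a place where $\gamma$ can be cut.

**Lemma 3.** *Let $\gamma$ be a closed or long admissible trail for $(X,X')$, with vertex set $S$. There is a random pair $(w,R)$, where $w\in S$ is not an end of $\gamma$, and $R$ is either empty or an escape trail of $X'$ that starts at $w$ and has $v_1,\dots,v_{t-1}\notin S$. Each outcome has probability $\lesssim q^{|R|}/|S|$. With $X''=X'\oplus R\in\Omega$, one of the following holds:*

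- *Case 1: $\gamma$ is admissible for $(X,X'')$, and $w$ is odd for $(X,X'')$.*
- *Case 2: $R$ is a single edge $e$ of $\gamma$, and both ends of $e$ are even for $(X,X')$.*

*Proof.* Draw $R$ from Lemma 1(b) with $Z=X'$. If $\gamma$ is long, condition on the event that no end of $R$ is an end of $\gamma$. For large $c$ this event has probability at least $1/2$.

If an end of $R$ lies in $S$ and is odd for $(X,X')$, output that vertex and the empty trail. This is Case 1. Otherwise, output $R$ and its first vertex $w$, which is even for $(X,X')$ and hence odd for $(X,X'')$. If $R$ shares no edge with $\gamma$, we are again in Case 1. If it does share an edge, that edge has both ends in $S$, so it is all of $R$. This is Case 2. $\square$

We record three consequences.

**(F1)** In Case 2, the edge $e$ is free at both of its ends in $X'$. These ends are even, so $e$ is blocked at both in $X$. The neighboring edges on $\gamma$ are therefore free there in $X$. Both ends of $e$ are odd for $(X,X'')$.

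**(F2)** Passing from $X\oplus X'$ to $X\oplus X''$ changes $N_v$ for at most two vertices of $S$, each time by at most one. Take any two factors with symmetric difference $X\oplus X''$, and prescribe at most $h_v(\gamma)$ disjoint allowed pairs at each $v$. By (7), a random pairing contains these pairs with probability at least $d^{-2}\pi(\gamma\mid X,X')$.

**(F3)** Fix $X,X'',\gamma,w$, and let $R$ vary, with $X'=X''\oplus R$. By Lemma 1(c), the probabilities of the outcomes $(w,R)$ sum to $\lesssim1/|S|$.

**Lemma 4.** $\mathcal E_{\rm closed}\lesssim\mathcal E_{\rm open}+|\Omega|\mathcal D$.

*Proof.* Split each term $(X,X',\gamma)$ of $\mathcal E_{\rm closed}$ according to the outcome $(w,R)$ of Lemma 3.

*Case 1.* Draw a pairing for $(X,X'')$, conditioned on $\gamma$ being a component. Since $w$ is odd, an open component $P$ starts at $w$. Traverse $\gamma$ from $w$ to $w$, beginning with an edge that is free at $w$ in $X$, and then follow $P$. The resulting trail $\gamma P$ is open and admissible for $(X,X'')$, and
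$$(\nabla_\gamma f(X))^2\le2(\nabla_{\gamma P}f(X))^2+2(\nabla_Pf(X\oplus\gamma))^2. \tag{8}$$
Let $p$ be the probability that $\gamma$ and $P$ are both components of an unconditioned pairing for $(X,X'')$. By (F2) and (F3), the total weight of $(X,X'',\gamma,w,P)$, summed over $R$, is $\lesssim p$.

Counting prescribed pairs shows that $p=\pi(\gamma P\mid X,X'')$. The trail $\gamma P$ determines $(\gamma,w,P)$ up to $2d$ choices. So the first terms of (8) contribute $\lesssim\mathcal E_{\rm open}$.

For the second terms, fix $(Y,Y')=(X\oplus\gamma,X''\oplus\gamma)$ and $P$. The number $p$ is also the probability that $\gamma$ and $P$ are both components for $(Y,Y')$. In any pairing, at most $2d$ components pass through the ends of $P$. So the sum of $p$ over $(\gamma,w)$ is at most $2d\,\pi(P\mid Y,Y')$. These terms also contribute $\lesssim\mathcal E_{\rm open}$.

*Case 2.* By (F1), the trail $\gamma-e$ is open and admissible for $(X,X'')$. We have
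$$(\nabla_\gamma f(X))^2\le2(\nabla_{\gamma-e}f(X))^2+2(\nabla_ef(X\oplus\gamma))^2 .$$
The triple $(X,X'',\gamma-e)$ determines $e$, $\gamma$, and $X'$. By (F2), the first terms contribute $\lesssim\mathcal E_{\rm open}$. For the second terms, substitute $(Y,Y')=(X\oplus\gamma,X'\oplus\gamma)$. An edge lies on at most one component of a pairing, so
$$\sum_{Y,Y'\in\Omega}\ \sum_{e:\,Y\oplus e\in\Omega}\ \sum_{\gamma\ni e}\pi(\gamma\mid Y,Y')\,(\nabla_ef(Y))^2\le|\Omega|\mathcal D. \tag{9}$$
This completes the proof. $\square$

**Lemma 5.** *If $c$ is large enough, then $\mathcal E_{\rm long}\le\frac12\mathcal E_{\rm open}+3|\Omega|\mathcal D$.*

*Proof.* Split each term $(X,X',\gamma)$ of $\mathcal E_{\rm long}$ according to $(w,R)$. We cut $\gamma$ into two open trails: $\gamma_1$, admissible for $(X,X'')$, and $\gamma_2$, admissible for $(X\oplus\gamma_1,X''\oplus\gamma_1)$.

- In Case 1, cut at a visit to $w$. Let $\gamma_1$ be the part whose edge at this visit is free in $X$. Flipping $\gamma_1$ changes the type of $w$, which frees the edge of $\gamma_2$.
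- In Case 2, delete $e$. The two parts have four distinct ends, and they are admissible by (F1).

The increment $\nabla_\gamma f(X)$ is the sum of $\nabla_{\gamma_1}f(X)$, $\nabla_{\gamma_2}f(X\oplus\gamma_1)$ and, in Case 2, $-\nabla_ef(X\oplus\gamma)$. Its square is at most three times the sum of their squares. By (9), the terms of the last kind contribute at most $3|\Omega|\mathcal D$.

Now fix a term $(Y,Y',P)$ of $\mathcal E_{\rm open}$. We bound the total weight with which it arises as $(X,X'',\gamma_1)$ or as $(X\oplus\gamma_1,X''\oplus\gamma_1,\gamma_2)$. Let $Q$ denote the other part, directed away from the cut.

The cut is at an end of $P$. So there are only $d^{O(1)}$ ways to specify this end, the case, which part $P$ is, the vertex $w$, the edge $e$ in Case 2, and the first step of $Q$. Fix these data. Then $Q$ determines $\gamma$, $X$, and $X''$.

Let $H_Q$ be the event that, in a random pairing for $(Y,Y')$,

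- $P$ is a component,
- consecutive edges of $Q$ are paired, and
- the last edge of $Q$ is paired with the dummy at the last vertex of $Q$.

This prescribes at most $h_v(\gamma)$ disjoint allowed pairs at each $v$. So (F2) gives $\pi(\gamma\mid X,X')\le d^2\Pr[H_Q]$.

A pairing determines $Q$ from its first step. The events $H_Q$ are therefore disjoint, and $\sum_Q\Pr[H_Q]\le\pi(P\mid Y,Y')$. Summing first over $R$, by (F3), and then over $Q$, we find that the total weight is $\lesssim\pi(P\mid Y,Y')/L$.

Thus $\mathcal E_{\rm long}\le(d^{O(1)}/L)\,\mathcal E_{\rm open}+3|\Omega|\mathcal D$, with an exponent that does not depend on $c$. $\square$

### 3.4 Analyzing the Congestion

**Processing an open trail.** It remains to simulate short open trails by moves of the chain. For a trail $\gamma=(v_0,e_1,\dots,e_\ell,v_\ell)$, write $\gamma(i,j]$ for the **interval** $e_{i+1},\dots,e_j$.

**Lemma 6.** *Let $\gamma$ be an alternating trail for $X$ with distinct ends, and suppose that $X$ and $X\oplus\gamma$ are factors. The edges of $\gamma$ can be flipped one at a time so that every intermediate set is a factor, and the flipped edges always form at most nine intervals.*

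*Proof.* We first ignore the bound on intervals and use induction on $\ell$. The case $\ell=1$ is trivial, so let $\ell\ge2$. Since $G$ is simple, some inner vertex $v_s$, with $s\in\{1,2\}$, differs from both ends. Both end edges are free at their ends, and one of $e_s,e_{s+1}$ is free at $v_s$. So flipping one of $\gamma(0,s]$ and $\gamma(s,\ell]$ gives a factor. Apply induction to that part, and then to the other.

Now suppose that a prefix $\gamma(0,i]$ has been flipped, that the result $Y$ is a factor, and that $v_i\ne v_\ell$. Initially $i=0$. Let $j>i$ be the least index such that either $j=\ell$, or $v_j\notin\{v_i,v_\ell\}$ and $e_j$ is free at $v_j$ in $Y$. In both cases $v_j\ne v_i$, the edge $e_j$ is free at $v_j$, and $Y\oplus\gamma(i,j]$ is a factor.

If $i<s<j$ and $v_s\notin\{v_i,v_j,v_\ell\}$, then $e_{s+1}$ is free at $v_s$ by the choice of $j$. Hence $Y\oplus\gamma(s,j]$ is a factor.

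We flip $\gamma(i,j]$ backwards in blocks. Put $s_0=j$. As long as $s_a>i$, let $s_{a+1}$ be the largest $s<s_a$ such that $s=i$ or $v_s\notin\{v_i,v_j,v_\ell,v_{s_a}\}$. The block $\gamma(s_{a+1},s_a]$ has distinct ends, and the sets before and after flipping it are factors. So the first paragraph applies to it.

All vertices of a block except the first lie in a set of size at most four, so a block has at most seven edges. At any time, the flipped edges consist of $\gamma(0,i]$, $\gamma(s_a,j]$, and part of one block. When $\gamma(i,j]$ is done and $j<\ell$, we continue with $i=j$. $\square$

**Counting encodings.** Our encodings will be edge sets of bounded defect. Counting all such sets would cost a power of $n$. We avoid this loss because the defects can be found by a local search.

A **probe** is an adaptive randomized algorithm whose input is a set $Z\subseteq E$. It accesses $Z$ only by querying vertices. A query at $v$ reveals which edges at $v$ lie in $Z$. The probe **succeeds** if it queries every defective vertex of $Z$.

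**Lemma 7.** *For every $r\ge0$ there is a constant $c_r$ such that every probe making at most $\ell\ge1$ queries satisfies*
$$\sum_{Z\text{ of defect}\le r}\Pr[\text{the probe succeeds on }Z]\le(d\ell)^{c_r}|\Omega| .$$

*Proof.* We use induction on $r$. The case $r=0$ is trivial. By averaging, we may assume that the probe $\mathcal A$ is deterministic. Constants in this proof may depend on $r$.

Let $\mathcal Z$ be the family of sets of defect between $1$ and $r$ on which $\mathcal A$ succeeds. For $Z\in\mathcal Z$, let $S$ be the set of queried vertices. Draw an escape trail $R$ from a defective vertex, using Lemma 1(a). By (4), we can fix $T=T(d,k,\ell)$ so that $T$ and $\rho^{-T}$ are at most $(d\ell)^{O(1)}$, and so that with probability at least $1/2$ the trail meets $S$ only at positions $\le T$. Call such a trail good.

Let $R$ be good, and put $t=|R|$ and $Y=Z\oplus R$. Then $Y$ has defect at most $r-1$, and all its defective vertices lie in $S$. Let $w$ be the first vertex of $R$ that $\mathcal A$ queries on input $Z$. Then $w=v_i$ for some $i\le T$. The runs of $\mathcal A$ on $Y$ and on $Z$ agree up to the moment when $\mathcal A$ names $w$.

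We define a probe $\mathcal A_t$ that tries to recover $R$ from $Y$. It stops if a step is impossible.

1. Guess $i\le T$ and the number of the query at $w$, both uniformly. Run $\mathcal A$ until it names that vertex.
2. Starting at $w$, guess $e_i,\dots,e_1$. At each step, choose uniformly among the edges that are free at the current vertex and have not yet been chosen. If $i=t$, choose $e_t$ among all edges at $w$ instead.
3. Starting at $w$, guess $e_{i+1},\dots,e_t$. At each step, choose uniformly among the edges blocked at the current vertex.
4. With $\hat R$ denoting the guessed trail, simulate $\mathcal A$ on $Y\oplus\hat R$.

This probe makes at most $2\ell+t+1$ queries, and it succeeds if $\hat R=R$. By (3) and the sentence after it, the correct edge is always among the options. Since $Y$ has defect less than $r$, the number of options in step 2 exceeds $\alpha$ at a low vertex, or $\beta$ at a high vertex, at most $r+1$ times. Therefore
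$$\Pr\nolimits_Y[\hat R=R]\ge(d\ell)^{-O(1)}A^{-i}B^{-(t-i)}\ge(d\ell)^{-O(1)}B^{-t}.$$
On the other hand, $R$ was drawn with probability $\lesssim q^t\le\exp(-t/d)B^{-t}$.

Sum over all $Z\in\mathcal Z$ and all good $R$. The pair $(Y,R)$ determines $Z$, and for fixed $Y$ the events $\hat R=R$ are disjoint. We obtain
$$\frac{|\mathcal Z|}2\le(d\ell)^{O(1)}\sum_{t\ge1}\exp(-t/d)\sum_{Y\text{ of defect}\le r-1}\Pr[\mathcal A_t\text{ succeeds on }Y].$$
By induction, the inner sum is at most $(d(2\ell+t+1))^{c_{r-1}}|\Omega|$. Hence $|\mathcal Z|\le(d\ell)^{O(1)}|\Omega|$. The sets of defect zero add another $|\Omega|$. $\square$

**Bounding the congestion.** We now route every short trail along the path given by Lemma 6.

**Lemma 8.** $\mathcal E_{\rm short}\le(dL)^{O(1)}|\Omega|\mathcal D$.

*Proof.* A short trail has at most $dL$ edges. By the Cauchy–Schwarz inequality, $(\nabla_\gamma f(X))^2$ is at most $dL$ times the sum of the squared increments along its path. Fix a transition from $W$ to $W\oplus e$. It suffices to show that the terms $(X,X',\gamma)$ whose path uses this transition have total weight at most $(dL)^{O(1)}|\Omega|$.

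For such a term, let $F=X\oplus W$, and define the encoding $Z=X'\oplus F$. The triple $(Z,\gamma,F)$ determines the term. Moreover,
$$W\oplus Z=X\oplus X',\qquad \deg_Z=\deg_X+\deg_{X'}-\deg_W .$$
The set $F$ consists of at most nine intervals of $\gamma$. So $\deg_W$ and $\deg_X$ differ at no more than 18 vertices, all on $\gamma$, and they differ there by one. Thus $Z$ has defect at most 18, and all its defective vertices lie on $\gamma$.

Consider the following probe, which knows $W$ and $e$. It guesses the length of $\gamma$, the position and direction of $e$ on $\gamma$, and the indices that delimit the intervals of $F$. It then traces $\gamma$ from $e$ in both directions, querying every vertex it reaches.

At its first visit to a vertex, the probe draws a uniformly random bijection between the edges of $W\setminus Z$ and those of $Z\setminus W$ there, padding the smaller side with dummies. Where the trail enters or leaves $F$, the probe continues along a uniformly random edge. Everywhere else it follows the bijection. Finally it outputs a candidate for $(\gamma,F)$.

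The probe makes at most 18 uniform edge choices. At all other places, consecutive edges of $\gamma$ do lie on opposite sides. The larger side at $v$ has size $N_v$, except at no more than 18 vertices, where its size is at most $N_v+1$. By (6) and (7), the probe outputs $(\gamma,F)$ on input $Z$ with probability at least $(dL)^{-O(1)}\pi(\gamma\mid X,X')$. In that event it succeeds.

Different outputs are disjoint events. The total weight is therefore at most
$$(dL)^{O(1)}\sum_{Z\text{ of defect}\le18}\Pr[\text{the probe succeeds on }Z].$$
The probe makes at most $dL+1$ queries, so Lemma 7 gives the claim. $\square$

*Proof of Theorem 1.* Lemma 5 gives $\mathcal E_{\rm open}\le2\mathcal E_{\rm short}+6|\Omega|\mathcal D$. Together with Lemmas 2, 4, and 8, this yields $\mathcal V\le\mathcal E\lesssim|\Omega|\mathcal D$. By (2), the chain is irreducible and $t_{\rm rel}\le d^Cm$. The mixing bound follows from (1) and $|\Omega|\le2^m$.

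For the lower bound, note that by Lemma 1 some edge $e$ is flippable in some factor. Let $f$ be the indicator of $e\in X$. Let $M>0$ be the smaller of the numbers of factors with and without $e$. Then $\mathcal V\ge M|\Omega|$ and $\mathcal D\le2M$, so (2) gives $t_{\rm rel}\ge m$. $\square$

### 3.5 Irregular Graphs

*Proof of Theorem 2(a).* Set $d=\Delta$, and let all constants depend on $k,\delta,\Delta$. Choose $\theta$ with $k/\delta<\theta<(k+1)/\Delta$. Then $0<\theta<1$, and there is a constant $\eta>0$ with $k+\eta\le\theta\deg_G(v)\le k+1-\eta$ for all $v$.

We first find short escape trails, by an expansion argument familiar from graph orientations [3]. Given $Z\subseteq E$, give weight $1-\theta$ to the edges of $Z$ and weight $\theta$ to all other edges. At each vertex $v$, the weight of the free edges exceeds that of the blocked edges by $|\theta\deg_G(v)-\deg_Z(v)|\ge\eta$.

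Sum this over a set $U$ that contains no exit. Arcs inside $U$ cancel, so at least $\eta|U|$ arcs leave $U$. The set reachable from a vertex in at most $s$ steps therefore grows by a factor of at least $1+\eta/\Delta$ with each step, until it contains an exit. Hence every vertex starts an escape trail of length $O(\log n)$.

The graph has only $n^{O(1)}$ trails of this length. Repairing defects one at a time shows that $\Omega\ne\emptyset$, and that at most $n^{O(1)}|\Omega|$ edge sets have defect at most 18.

Lemmas 2 and 6 do not use regularity. Put $L=n$, so that all open trails are short. In the proof of Lemma 8, replace the final use of Lemma 7 by the count just obtained. This gives $\mathcal E_{\rm open}\le n^{O(1)}|\Omega|\mathcal D$.

For a closed trail with vertex set $S$, fix an escape trail of $X'$ of length $O(\log n)$ that starts in $S$. Keep its part from the last of $v_0,\dots,v_{t-1}$ in $S$, and use this in place of the random trail in the proof of Lemma 3. The two cases, (F1), and (F2) are unchanged. The sum in (F3) is now at most the number $n^{O(1)}$ of possible trails. The proof of Lemma 4 therefore gives $\mathcal E_{\rm closed}\le n^{O(1)}(\mathcal E_{\rm open}+|\Omega|\mathcal D)$. The result follows from Lemma 2, (2), and (1). $\square$

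*Proof of Theorem 2(b).* Take disjoint vertex sets $I_1,I_2$ of size $(k+1)\delta$ and $J_1,J_2$ of size $k\delta$. Between $I_i$ and $J_i$, place $\delta$ disjoint copies of $K_{k+1,k}$. These edges form a factor $X$, with degree $k$ on $I=I_1\cup I_2$ and degree $k+1$ on $J=J_1\cup J_2$.

Next, join each vertex of $I_i$ in turn to the next $\delta-k$ vertices of $J_{3-i}$ in a cyclic order. Vertices of $I$ now have degree $\delta$. Vertices of $J$ have degree $(k+1)\delta/k$, rounded up or down, and this lies in $[\delta,\Delta]$ by assumption.

Every factor has at least $k|I|$ and at most $(k+1)|J|$ edges. These numbers are equal, so the chain has no moves. Finally, direct the edges of $X$ from $J$ to $I$, and all other edges from $I$ to $J$. Every vertex has an outgoing edge, so there is a directed cycle. It is alternating for $X$, and flipping it gives a second factor. $\square$

## References

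1. Amanatidis, G., Kleer, P.: Approximate sampling and counting of graphs with near-regular degree intervals. arXiv:2110.09068 (2021)
2. Bezáková, I., Rummler, W.A.: Sampling edge covers in 3-regular graphs. In: MFCS 2009. LNCS, vol. 5734, pp. 137–148 (2009)
3. Brodal, G.S., Fagerberg, R.: Dynamic representations of sparse graphs. In: WADS 1999. LNCS, vol. 1663, pp. 342–351 (1999)
4. Chen, X., Chen, Z., Zhang, X.: Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835 (2026)
5. Chen, Z., Gu, Y.: Fast sampling of b-matchings and b-edge covers. In: SODA 2024; arXiv:2304.14289
6. Chen, Z., Liu, K., Vigoda, E.: Spectral independence via stability with applications to Holant-type problems. In: FOCS 2021
7. Cooper, C., Dyer, M., Greenhill, C.: Sampling regular graphs and a peer-to-peer network. *Combinatorics, Probability and Computing* 16, 557–593 (2007)
8. Erdős, P.L., Mezei, T.R., Miklós, I.: Approximate sampling of graphs with near-P-stable degree intervals. arXiv:2204.09493 (2022)
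9. Grimmett, G.R., Li, Z.: The 1-2 model. arXiv:1507.04109 (2015)
10. Jerrum, M., Sinclair, A.: Approximating the permanent. *SIAM Journal on Computing* 18, 1149–1178 (1989)
11. Lawler, G.F.: A self-avoiding random walk. *Duke Mathematical Journal* 47, 655–693 (1980)
12. Levin, D.A., Peres, Y.: *Markov Chains and Mixing Times*, 2nd edn. American Mathematical Society (2017)
13. Li, Z.: Local statistics of realizable vertex models. arXiv:1006.3842 (2010)
14. Li, Z.: Mixing time of Markov chains for the 1-2 model. arXiv:1703.06121 (2017)
15. Liu, C., Meng, B.: A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803 (2026)
16. McQuillan, C.: Approximating Holant problems by winding. arXiv:1301.2880 (2013)
17. Miao, T., Yin, Y.: Sampling matchings in near-linear time. arXiv:2609.21936 (2026)
18. OpenAI: A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math (2026)
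19. Tutte, W.T.: The subgraph problem. *Annals of Discrete Mathematics* 3, 289–295 (1978)
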